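# The exact signal level for the oracle property in high-dimensional time-course regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a time-course of sparse linear models whose coefficients are Hölder functions of time. Meier and Bühlmann proved an oracle property for the Smoothed Adaptive Lasso with a fixed number of predictors, at a single time-point where no variable enters or leaves the model. We obtain the oracle property without these restrictions, and we determine, including its constant, the smallest signal level at which any method can select variables simultaneously along the time-course. This level is the maximum of two terms, the second of which is caused by entering and leaving variables. If entry and exit times only have to be located up to a tolerance, the second term disappears. We find the exact level in this case as well and attain it without knowing the smoothness.

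## 1. Introduction

When a regression is observed at many time-points, neighbouring time-points carry information about each other. Meier and Bühlmann [17] exploit this by applying the Lasso and the Adaptive Lasso [23] to a kernel average of the responses. Their main result, Theorem 3.1, is an oracle property: the Smoothed Adaptive Lasso finds the active set and has the limit distribution of local least squares on that set. The dimension $p$, the coefficients and the time-point are fixed in this result. Moreover, their condition (RC3) requires a coefficient which vanishes at the time-point to vanish in a neighbourhood of it.

Later work has gone in several directions. High-dimensional oracle properties are known for selecting whole coefficient curves [14, 8], and minimax rates are known for integrated loss [10]. The periods in which a coefficient vanishes are estimated for fixed $p$ in [11]. In high dimensions, pointwise inference is developed in [5] and, with changing active sets, in [1], while [13] gives a confidence band for one coefficient.

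Exact constants are available in two limiting cases. Without a time axis and with uncorrelated predictors, selecting $s$ out of $p$ variables requires $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors [9, 3]. For a single curve, the exact constants for estimation and testing in the supremum norm are found in [12, 6, 15]. To our knowledge, the exact level for selection along a high-dimensional time-course has not been determined.

We determine this level for every Hölder exponent and for correlated designs with a sparse inverse covariance matrix. At most $s$ variables are active at any one time, but all $p\gg n$ of them may be active at some time. For random designs we need only $s\log(pN)=o(n)$, where $n$ is the sample size and $N$ the number of time-points. The level has a phase transition which occurs in neither limiting case, and it gives the exact price of dropping (RC3).

Several ingredients are borrowed. We correct the Smoothed Lasso of [17] by debiasing [22, 20], using the inverse covariance estimator of [4] and sample splitting as in [18]. The extremal problem behind the constant comes from optimal recovery [6]. Confidence sets which combine a screening threshold with a second threshold appear for normal means in [19], and rank-dependent thresholds appear in [21]. The calibration across scales in Section 3 follows [7].

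Section 2 defines the estimator and gives the exact level and the oracle property. Section 3 treats selection with a tolerance in time and unknown smoothness. A discussion follows in Section 4. The regularity conditions and the proofs are collected in the Appendix.

## 2. Selection along the time-course

We define the problem and the estimator, and then study orthogonal and general designs.

### 2.1. Definition

We observe
$$y(t_r)=X\beta(t_r)+\varepsilon(t_r),\qquad t_r=r/N,\quad r=1,\dots,N,$$
where $X$ is an $n\times p$ matrix and the errors have variance $\sigma^2$. For $\alpha>0$ put $\ell=\lceil\alpha\rceil-1$, and let $H(\alpha,L)$ consist of the functions with $|f^{(\ell)}(t)-f^{(\ell)}(u)|\le L|t-u|^{\alpha-\ell}$. The active set is $\mathcal A(t)=\{j:\beta_j(t)\ne0\}$, and the parameter space is
$$\mathcal B=\{\beta:\ \beta_j\in H(\alpha,L)\text{ for all }j,\ \ |\mathcal A(t)|\le s\text{ for all }t\in[0,1]\}.$$

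The time-points of interest form a set $\mathcal T$ of consecutive grid points with diameter $D$. Thus $D=0$ corresponds to a single time-point. For a selector $\hat{\mathcal A}$, let $\mathcal S(a)$ be the event
$$\{j:|\beta_j(t)|\ge a\}\subseteq\hat{\mathcal A}(t)\subseteq\mathcal A(t)\quad\text{for all }t\in\mathcal T. \tag{2.1}$$
We do not assume a lower bound on the non-zero coefficients, because an entering coefficient passes through arbitrarily small values. On $\mathcal S(a)$ we have $\hat{\mathcal A}(t)=\mathcal A(t)$ at every $t\in\mathcal T$ where the non-zero coefficients have size at least $a$.

The relevant scales are
$$h_0=\Big(\frac{\sigma^2}{nNL^2}\Big)^{\frac1{2\alpha+1}},\qquad T=1+\frac D{h_0},\qquad \Lambda=\log(pT),\qquad h=h_0\Lambda^{\frac1{2\alpha+1}}.$$
Here $T$ is the effective number of time-points in $\mathcal T$. We also define
$$\gamma=\inf\{\|g\|_{L_2(\mathbb R)}:g\in H(\alpha,1),\ g(0)=1\},\qquad 
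\omega(z)=L^{\frac1{2\alpha+1}}\Big(\frac{\sigma z}{\gamma\sqrt{nN}}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$
Thus $\omega(z)$ is the largest height of a Hölder curve whose $L_2$-norm is $z$ noise units. For $\alpha\le1$ the infimum is attained by $(1-|x|^\alpha)_+$, so that $\gamma^2=4\alpha^2/\{(\alpha+1)(2\alpha+1)\}$.

Condition (C4) in Appendix A.1 specifies two sequences $\mu,\rho\to0$ associated with the design. We choose $\kappa\to\infty$ so slowly that
$$\kappa^4\rho\to0,\qquad \kappa^4=o(\Lambda),\qquad \kappa=o(Nh),\qquad \kappa h\to0, \tag{2.2}$$
and put $m=\lceil Nh/\kappa\rceil$ and $k=\lceil\kappa\log\kappa\rceil$. The estimator has three stages.

**Stage 1: debiased Smoothed Lasso.** For a random design, superscript $(1)$ refers to the first $n_1=\lceil n/\kappa\rceil$ rows and superscript $(2)$ to the remaining $n_2$ rows. For a fixed design both refer to all rows. We write $\hat\Sigma=X^TX/n$, and $\hat\Sigma^{(1)},\hat\Sigma^{(2)}$ for the analogous matrices of the two parts.

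Divide the grid into bins $B$ of $m$ consecutive points. A bar denotes the average over a bin, and $\nu=\sigma/\sqrt{nm}$. With $\lambda=\kappa\nu\sqrt\Lambda$, compute
$$\hat\beta_B\in\arg\min_u\ \frac1{2n_1}\|\bar y^{(1)}_B-X^{(1)}u\|_2^2+\lambda\|u\|_1,$$
$$M_j\in\arg\min\{\|u\|_1:\|\hat\Sigma^{(1)}u-e_j\|_\infty\le\mu\},$$
taking $M_j=e_j$ if the constraint is infeasible. Then set
$$Z_{j,B}=\hat\beta_{B,j}+\frac1{n_2}M_j^TX^{(2)T}\big(\bar y_B^{(2)}-X^{(2)}\hat\beta_B\big),\qquad \hat v_j=\frac n{n_2}M_j^T\hat\Sigma^{(2)}M_j .$$
Let $\pi_j$ be the rank of $\hat v_j$ in decreasing order, with ties broken by index. Define
$$\theta_j(x)=\sqrt{2\hat v_j\log x}+\tau,\qquad \tau=\sqrt\Lambda/\log\kappa .$$

**Stage 2: selection.** The window $W=W_{m,k}(t)$ consists of the bin containing $t$ and the $k$ bins on either side. For $f:W\to\mathbb R$ put
$$P_Wf=\nu^{-1}(\bar f_B)_{B\subset W},\qquad Z_{j,W}=\nu^{-1}(Z_{j,B})_{B\subset W}.$$
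Write $\nabla f(u)=N\{f(u+1/N)-f(u)\}$. Let $\mathcal H_W$ be the symmetric polyhedron of all $f:W\to\mathbb R$ with $|\nabla^\ell f(u)-\nabla^\ell f(u')|\le L|u-u'|^{\alpha-\ell}$ wherever these terms are defined. It contains the restrictions of $H(\alpha,L)$, since $\nabla^\ell f$ is a moving average of $f^{(\ell)}$.

Define
$$I_j'(t)=\begin{cases}[-Lh^\alpha/\log\kappa,\ Lh^\alpha/\log\kappa]&\text{if }\|Z_{j,W}\|_2\le\theta_j(\pi_jT),\\ \emptyset&\text{otherwise,}\end{cases}$$
$$I_j''(t)=\big\{f(t):\ f\in\mathcal H_W,\ \|Z_{j,W}-P_Wf\|_2\le\theta_j((\pi_j\wedge s)T)\big\}.$$
The end-points of $I_j''(t)$ are values of second-order cone programs. Let $I_j(t)$ be the convex hull of $I_j'(t)\cup I_j''(t)$, or $\{0\}$ if both sets are empty. We select
$$\hat{\mathcal A}(t)=\{j:0\notin I_j(t)\}. \tag{2.3}$$

**Stage 3: estimation.** Let $\tilde y(t)=\sum_rw_ry(t_r)$ with smoothing weights of bandwidth $b$ as in (C5). The estimator $\hat\beta(t)$ is the least squares fit of $\tilde y(t)$ on the columns in $\hat{\mathcal A}(t)$. Equivalently, it is the Smoothed Adaptive Lasso with penalty weight $0$ on $\hat{\mathcal A}(t)$ and $\infty$ elsewhere.

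### 2.2. Orthogonal Case

The result is easiest to read when the columns of $X$ are orthogonal.

**Proposition 2.1.** *Assume (C1), (C2) and $X^TX=nI_p$. Let*
$$a^*=\max\Big\{\omega\big(\sqrt{2\log(pT)}+\sqrt{2\log(sT)}\big),\ \ 2\,\omega\big(\sqrt{2\log(sT)}\big)\Big\}.$$
*For every $\eta\in(0,1)$, the selector (2.3) satisfies $\inf_{\mathcal B}\mathbb P(\mathcal S((1+\eta)a^*))\to1$, and every selector satisfies $\inf_{\mathcal B}\mathbb P(\mathcal S((1-\eta)a^*))\to0$. If $\mathcal T=\{t\}$, the second statement remains true when all non-zero $|\beta_j(t)|$ are required to be at least $(1-\eta)a^*$.*

The proof is in Appendix A.2.

The first term is the level needed to distinguish a signal from the many curves that are zero throughout a window. The second is the level needed to distinguish it from the few curves that vanish at $t$ but are active nearby. In a static model $\omega$ would be linear, and the second term could never be the larger one. Here $\omega$ is strictly concave, and the second term is larger exactly when
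$$\frac{\log(sT)}{\log(pT)}>\big(2^{1+1/(2\alpha)}-1\big)^{-2}. \tag{2.4}$$
For $\alpha=2$, the smoothness used in [17], the right-hand side is about $0.526$.

### 2.3. General Case

Let $\Sigma$ be the covariance matrix in (C3) and (C4), and let $v_1\ge\dots\ge v_p$ be the ordered diagonal entries of $\Omega=\Sigma^{-1}$. The estimator does not use $\Sigma$. For $x\ge1$ define
$$\zeta(x)=\max_{i\le p}\sqrt{v_i}\Big\{\sqrt{2\log(iT)}+\sqrt{2\log((i\wedge s)x)}\Big\},\qquad \zeta'=\max_{i\le s}\sqrt{2v_i\log(iT)},$$
and put
$$a^*=\max\{\omega(\zeta(T)),\ 2\,\omega(\zeta')\}. \tag{2.5}$$
Note that $\zeta(x)\asymp\sqrt\Lambda$ for $1\le x\le T$. Hence $a^*\asymp h^\alpha\asymp\{\Lambda/(nN)\}^{\alpha/(2\alpha+1)}$.

**Theorem 2.1.** *Assume (C1)–(C4) and fix $\eta\in(0,1)$.*

*(a) With probability tending to one, uniformly over $\mathcal B$, all intervals $I_j(t)$, $j\le p$, $t\in\mathcal T$, contain $\beta_j(t)$ and have length less than $(1+\eta)a^*$. In particular, the selector (2.3) satisfies*
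$$\inf_{\beta\in\mathcal B}\mathbb P\big(\mathcal S((1+\eta)a^*)\big)\to1 .$$

*(b) Every selector, even one that knows $\Sigma$, satisfies*
$$\inf_{\beta\in\mathcal B}\mathbb P\big(\mathcal S((1-\eta)a^*)\big)\to0 .$$

*(c) Let $\beta\in\mathcal B$ and $t\in\mathcal T$, both possibly depending on $n$. Suppose that $\mathcal A=\mathcal A(t)$ is non-empty and $\min_{j\in\mathcal A}|\beta_j(t)|\ge(1+\eta)a^*$. Then $\mathbb P(\hat{\mathcal A}(t)=\mathcal A)\to1$. If (C5) holds and $snNb^{2\alpha+1}\to0$, then for all unit vectors $u\in\mathbb R^{\mathcal A}$*
$$\sqrt{nNb}\ \frac{u^T\{\hat\beta_{\mathcal A}(t)-\beta_{\mathcal A}(t)\}}{\{u^T(\Sigma_{\mathcal{AA}})^{-1}u\}^{1/2}}\ \xrightarrow{d}\ N(0,\sigma_*^2).$$

The proof is in Appendix A.2. By part (a), $\hat\beta(t)$ equals local least squares on the true active set simultaneously at all time-points satisfying the signal condition of (c).

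**Remark 2.1.** *The theorem also gives the exact constant for estimation in the loss $\max_{j}\max_{t\in\mathcal T}|\cdot|$. The midpoints of the intervals have error below $(1+\eta)a^*/2$ with probability tending to one. No estimator can guarantee an error below $(1-\eta)a^*/2$, because thresholding it at this value would contradict (b). For $p=1$ and fixed $D>0$ this is the constant of [12, 6].*

In the setting of [17], Gaussian errors are not needed.

**Corollary 2.1.** *Let $p$ be fixed, $\alpha=2$, $N\gg n^{1/4}$ and $\mathcal T=\{t\}$ with $t$ bounded away from $0$ and $1$. Let the design be fixed, with $\hat\Sigma$ converging to a positive definite matrix. Let the errors be i.i.d. from a fixed law with mean zero and variance $\sigma^2$. Suppose that $\min_{j\in\mathcal A(t)}|\beta_j(t)|\gg(nN)^{-2/5}$. If the estimator is computed with $s=p$ and with $T\to\infty$ sufficiently slowly, then the conclusions of Theorem 2.1(c) hold with $\Sigma=\hat\Sigma$.*

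The bandwidth condition is now $b=o((nN)^{-1/5})$, as in [17]. Both conclusions of their Theorem 3.1 therefore hold for our estimator without (RC3), and for coefficients tending to zero.

## 3. Adaptive selection

Stage 2 uses $\alpha$ and $L$. This can be avoided if a variable may be selected slightly before it enters the model, or slightly after it leaves. For a tolerance $\delta>0$ let
$$\mathcal A_\delta(t)=\bigcup_{|u-t|\le\delta}\mathcal A(u),\qquad \mathcal B_\delta=\{\beta\in\mathcal B:|\mathcal A_\delta(t)|\le s\text{ for all }t\}.$$
This is the notion of local sparsity used in [1]. Let $\mathcal S_\delta(a)$ be the event (2.1) with $\mathcal A_\delta(t)$ in place of $\mathcal A(t)$. Condition (RC3) of [17] amounts to $\mathcal A_\delta(t)=\mathcal A(t)$, so the tolerance has no effect at a time-point satisfying it.

We carry out Stage 1 for all bin sizes $m=1,2,4,\dots$, replacing $\Lambda$ by
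$$\Lambda_m=\log(pT_m),\qquad T_m=(1+ND/m)\log N .$$
Write $\theta_{j,m}$ for the resulting thresholds. We put $j$ into $\hat{\mathcal A}(t)$ if
$$\|Z_{j,W}\|_2>\theta_{j,m}(\pi_jT_m) \tag{3.1}$$
for some window $W=W_{m,k}(u)\subset[t-\delta,t+\delta]$ with $u\in\mathcal T$, $m$ a power of two and $1\le k\le\kappa$. Instead of (2.2) we require
$$\kappa\to\infty,\qquad\kappa^4\rho\to0,\qquad\kappa^4=o(\log\log N).$$
This selector uses neither $\alpha$ nor $L$. The sparsity enters only through the requirement $\kappa^4\rho\to0$.

**Theorem 3.1.** *Assume (C1)–(C4), $\log\log N=o(\Lambda)$, $\delta\le\delta_0$ and $\delta/h\to\infty$. Fix $\eta\in(0,1)$ and let*
$$a_\delta=\omega\big(\zeta(1+D/\delta)\big).$$

*(a) The selector (3.1) satisfies $\inf_{\mathcal B_\delta}\mathbb P(\mathcal S_\delta((1+\eta)a_\delta))\to1$.*

*(b) Every selector, even one that knows $\alpha,L,s$ and $\Sigma$, satisfies*
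$$\limsup_{n\to\infty}\ \inf_{\mathcal B_\delta}\mathbb P\big(\mathcal S_\delta((1-\eta)a_\delta)\big)\le2/3 .$$
*If $\mathcal T=\{t\}$, the limit is zero, also over the subclass with $\mathcal A_\delta(t)=\mathcal A(t)$.*

The proof is in Appendix A.2. The condition $\log\log N=o(\Lambda)$ holds if $D$ is bounded away from zero, or if $p$ is at least a positive power of $N$.

### 3.1. The role of the tolerance

At a single time-point, the exact level is $\omega(\zeta(1))$ under (RC3) and $\max\{\omega(\zeta(1)),2\omega(\zeta')\}$ without it. For $\alpha=2$, equal $v_i$ and $s=p^\phi$, dropping (RC3) therefore raises the level by the factor
$$\max\Big\{1,\ 2\Big(\frac{\sqrt\phi}{1+\sqrt\phi}\Big)^{4/5}\Big\}.$$
There is no cost up to the boundary (2.4).

For fixed $p$ and fixed $D>0$, put $z=\sqrt{2v_1\log T}$. The level is asymptotically $2\omega(z)$ without tolerance and $\omega(z)$ for a fixed tolerance. For $\delta=h_0^\phi$ with $0<\phi<1$ it is $\omega((1+\sqrt\phi)z)$.

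**Remark 3.1.** *Without a tolerance, even the rate cannot be attained adaptively, by the two-point argument of [16]. Suppose $Nh_0\ge1$, and take a compactly supported $\psi\in H(\alpha,1)$ with $\psi(0)=1$. Compare $\beta_1\equiv a$ with $\beta_1(u)=a-a\psi((L/a)^{1/\alpha}(u-t))$, all other coefficients being zero. The first curve lies in every Hölder class. The second lies in $H(\alpha,L)$ and vanishes at $t$. Their Kullback–Leibler divergence is $O(na^2(Na^{1/\alpha}+1))$, which tends to zero if $a=o((nN)^{-\alpha/(2\alpha+1)})$. When $\Lambda=(nN)^{o(1)}$, a selector without false positives for the exponent $\alpha$ therefore misses the optimal rate for every larger exponent.*

## 4. Discussion

The oracle property of smoothed estimators extends to high dimensions and to changing active sets, simultaneously along the time-course. The exact signal level is (2.5). A tolerance in time removes its second term and makes adaptation to the smoothness possible at no cost in the constant.

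The exact constants are proved for Gaussian errors with known variance, interior time-points and a sparse inverse covariance matrix. For non-diagonal $\Sigma$, the lower bounds use small non-zero coefficients next to the large ones. They are exact for the criterion (2.1), but the constant may be smaller if such coefficients are excluded by assumption. The results are first-order asymptotics, and we have not studied the choice of $\kappa$ in finite samples.

## Appendix A: Proofs

### A.1. Regularity Conditions

The quantities $\sigma,\alpha,L,\delta_0,C_0,d$ are fixed. All others may depend on $n\to\infty$.

**(C1) Errors.** The entries of the vectors $\varepsilon(t_r)$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$.

**(C2) Time-points.** We have $\mathcal T\subset(\delta_0,1-\delta_0)$ with $\delta_0>0$. Moreover $\Lambda\to\infty$, $h\to0$ and $Nh\to\infty$.

**(C3) Covariance.** The symmetric matrix $\Sigma$ has its eigenvalues in $[1/C_0,C_0]$. Each row of $\Omega=\Sigma^{-1}$ has at most $d$ non-zero entries, and $d\le s\le p$.

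**(C4) Design.** One of the following holds.

* *Fixed design.* We have $\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|=o(\mu)$ for a known sequence $\mu>0$ with $\rho:=s\mu\to0$.
* *Random design.* The rows $x$ of $X$ are i.i.d. with mean zero and covariance $\Sigma$, and $u^Tx$ has sub-Gaussian norm at most $C_0\|u\|_2$ for all $u$. Moreover $\rho:=\{s\log(pN)/n\}^{1/2}\to0$. We put $\mu=\kappa\{\log(pN)/n\}^{1/2}$.

**(C5) Final smoothing weights.** We have $Nb\to\infty$, $w_r=0$ for $|t_r-t|>b$, $\max_r|w_r|=O(1/(Nb))$ and $Nb\,\sigma^2\sum_rw_r^2\to\sigma_*^2$. Moreover $\sum_rw_rq(t_r)=q(t)$ for all polynomials $q$ of degree at most $\ell$.

Condition (C3) covers orthogonal designs, any fixed positive definite matrix with $s=p$, and the matrix $\Sigma_{jj'}=0.5^{|j-j'|}$ used in the simulations of [17], for which $d=3$. For $\alpha\le2$, (C5) holds for the normalized weights of a bounded, symmetric, piecewise continuous kernel $K$ on $[-1,1]$, with $\sigma_*^2=\sigma^2\int K^2$.

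### A.2. Proofs

Constants $c,C>0$ depend only on the fixed quantities and on $\eta$. Statements are for large $n$, and $o(\cdot)$ terms are uniform over $\beta$, $j$ and $t$. We use three standard inequalities, see [2].

* *Gaussian concentration.* For $\xi\sim N(0,I_q)$ and $x\geq 0$, $\mathbb P(\|\xi\|_2>\sqrt q+x)\le e^{-x^2/2}$.
* *Slepian's inequality.* The maximum of $q$ jointly Gaussian standard variables with correlations at most $r\in[0,1]$ is stochastically at least $\sqrt{1-r}\max_{i\le q}G_i+\sqrt r\,G_0$, where the $G_i$ are i.i.d. $N(0,1)$.
* *Bernstein's inequality.* Let $\hat\Sigma'$ be computed from $n'$ rows of the random design. For fixed unit vectors $u,u'$ and $0\le x\le n'$, $\mathbb P(|u^T(\hat\Sigma'-\Sigma)u'|>C\sqrt{x/n'})\le2e^{-x}$.

We also use the identity
$$a^2(a/L)^{1/\alpha}=\frac{\sigma^2z^2}{\gamma^2nN}\qquad\text{for }a=\omega(z). \tag{A.1}$$

The first three lemmas concern Hölder functions.

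**Lemma A.1.** *We have $0<\gamma<\infty$, and the infimum defining $\gamma$ may be restricted to compactly supported functions.*

*Proof.* A wide smooth bump shows $\gamma<\infty$. Let $g\in H(\alpha,1)$ with $\|g\|_{L_2}\le\gamma+1$. Its Taylor polynomial at any $x$ differs from $g$ by at most $1$ on $[x,x+1]$, and so has bounded $L_2$-norm there. Hence $g,\dots,g^{(\ell)}$ are bounded by a constant depending only on $\alpha$. These functions $g$ are therefore equicontinuous, which gives $\gamma>0$.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz' rule, $g\,\chi(\cdot/x)\in H(\alpha,1+o(1))$ as $x\to\infty$. A dilation by a factor $1+o(1)$ restores the Hölder constant $1$. □

**Lemma A.2.** *Let $m=o(Nh)$, $km/(Nh)\to\infty$ and $z\asymp\sqrt\Lambda$. If $W=W_{m,k}(t)$, $f\in\mathcal H_W$ and $\|P_Wf\|_2\le z$, then $|f(t)|\le(1+o(1))\omega(z)$, uniformly in $f$ and $t$.*

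*Proof.* Otherwise $|f(t)|\ge a:=(1+c)\omega(z)$ along a subsequence, for some $c>0$. Put $h'=(a/L)^{1/\alpha}\asymp h$ and $g_n(x)=f(t+h'x)/f(t)$. This function is defined on a grid of mesh $1/(Nh')\to0$ whose range exhausts $\mathbb R$. We have $g_n(0)=1$, and the $\ell$th difference quotient of $g_n$ is Hölder with exponent $\alpha-\ell$ and constant $1$.

Let $\bar g_n$ be the step function of bin averages. Its steps have length $m/(Nh')\to0$. By (A.1),
$$\|\bar g_n\|_{L_2}^2\le\frac{\sigma^2z^2}{nNh'a^2}=\gamma^2(1+c)^{-2-1/\alpha}. \tag{A.2}$$

Write $g_n=q_n+r_n$, where $q_n$ is the polynomial of degree at most $\ell$ interpolating $g_n$ at the first $\ell+1$ non-negative grid points. The difference quotients of $r_n$ of orders $0,\dots,\ell$ vanish at $0$. By the Arzelà–Ascoli theorem, the $\ell$th one converges locally uniformly along a subsequence to a function with Hölder constant $1$. Summing $\ell$ times shows that $r_n$, and hence $\bar r_n$, converges locally uniformly to some $r\in H(\alpha,1)$.

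By (A.2), $\bar q_n$ is then bounded in $L_2[-1,1]$. Equivalence of norms on polynomials gives $\|\bar q_n-q_n\|_{L_2[-1,1]}=o(\|q_n\|_{L_2[-1,1]})$. Thus $q_n$ is bounded and converges along a further subsequence to a polynomial $q$. The function $g=q+r$ lies in $H(\alpha,1)$, satisfies $g(0)=1$ and is the locally uniform limit of $\bar g_n$. Fatou's lemma and (A.2) give $\|g\|_{L_2}<\gamma$, a contradiction. □

**Lemma A.3.** *Let $\beta\in\mathcal B$ and let $B$ be any set of $m$ consecutive grid points. There is a set $J_B$ with $|J_B|\le Cs$ such that $|\beta_j|\le C(m/N)^\alpha$ on $B$ for all $j\notin J_B$.*

*Proof.* Put $q=2\ell+2$. Let $J_B$ consist of the variables that are active at $m/(2q)$ or more points of $B$. Counting gives $|J_B|\le2qs$.

Let $j\notin J_B$. If $m<q$, then $\beta_j=0$ on $B$. Otherwise divide $B$ into $q$ consecutive runs of at least $m/(2q)$ points. Each run contains a zero of $\beta_j$. Using every second run, we find $\ell+1$ zeros at mutual distance at least $m/(2qN)$. A Taylor polynomial of degree $\ell$ approximates $\beta_j$ on $B$ within $L(m/N)^\alpha$. Lagrange interpolation at the zeros bounds this polynomial by $C(m/N)^\alpha$ on $B$. □

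The next lemma controls Stage 1. We write $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt s$.

**Lemma A.4.** *Assume (C1)–(C4), $\kappa\to\infty$ and $\kappa^4\rho\to0$. Consider a deterministic family of bins, where bins of size $m$ are processed with a value $\Lambda_m$ in place of $\Lambda$. Suppose that $\kappa^4=o(\min_m\Lambda_m)$ and $\sum_Bp\,e^{-3\Lambda_{|B|}}\to0$. Suppose also that each bin has a set $J$ with*
$$|J|\le Cs,\qquad\|\bar\beta_{B,J^c}\|_1\le Cs\nu\sqrt{\Lambda_m}. \tag{A.3}$$
*Then there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which*
$$\max_j|\hat v_j-v_{\pi_j}|=o(1),\qquad |u^T(\hat\Sigma-\Sigma)u|\le o(1)\|u\|_*^2\quad\text{for all }u. \tag{A.4}$$
*Moreover, for every $j$, every window $W$ of at most $\kappa^2$ bins of size $m$ from the family, and every $x=x(X)\ge1$,*
$$\mathbb P\Big(\mathcal G\cap\big\{\|Z_{j,W}-P_W\beta_j\|_2>\theta_j(x)-\tau/2\big\}\ \Big|\ X\Big)\le\frac{e^{-\sqrt{\Lambda_m}}}{x}. \tag{A.5}$$

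*Proof.* We take $\mathcal G$ to be the intersection of the events of probability tending to one that appear below.

*The design.* Each of $\hat\Sigma,\hat\Sigma^{(1)},\hat\Sigma^{(2)}$ is within $o(\mu)$ of $\Sigma$ entrywise and satisfies the quadratic bound in (A.4). For a fixed design this follows from (C4), because $\mu\|u\|_1^2\le\rho\|u\|_*^2$.

For a random design, the entrywise bound follows from Bernstein's inequality with $x=C\log(pN)$. For the quadratic bound, apply the inequality with $x=Cs\log(pN)$ to $1/4$-nets of the unit spheres on all supports of size $s$. This bounds the bilinear form by $C\sqrt\kappa\rho=o(1)$ on pairs of $s$-sparse unit vectors. Now split a general $u$ into blocks of $s$ coordinates in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_*$, and the quadratic bound follows.

*The vectors $M_j$.* Since $\|\Omega e_j\|_1\le C$, the vector $\Omega e_j$ is feasible, so $\|M_j\|_1\le\|\Omega e_j\|_1$. It follows that $\|\Sigma M_j-e_j\|_\infty\le2\mu$ and $\|M_j-\Omega e_j\|_\infty\le C\mu$. The $\ell_1$-inequality also shows that the $\ell_1$-norm of $M_j-\Omega e_j$ outside the support of $\Omega e_j$ is at most its $\ell_1$-norm on that support. Thus $\|M_j-\Omega e_j\|_1\le C\mu$ and $\hat v_j=\Omega_{jj}+o(1)$. Sorting preserves this bound, which completes (A.4).

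*The Lasso.* Given $X$, a coordinate of $X^{(1)T}\bar\varepsilon^{(1)}_B/n_1$ exceeds $\lambda/2$ in absolute value with probability at most $2e^{-c\kappa\Lambda_m}$. With probability tending to one, this happens for no coordinate and no bin. Put $\Delta=\hat\beta_B-\bar\beta_B$. Comparing the criterion at $\hat\beta_B$ and $\bar\beta_B$ gives
$$\Delta^T\hat\Sigma^{(1)}\Delta+\lambda\|\Delta\|_1\le4\lambda\|\Delta_J\|_1+4\lambda\|\bar\beta_{B,J^c}\|_1\le C\lambda\sqrt s\,(\|\Delta\|_2+\lambda\sqrt s).$$
Hence $\|\Delta\|_*\le C(\|\Delta\|_2+\lambda\sqrt s)$, and the quadratic bound yields
$$\|\Delta\|_2^2/C_0\le C\lambda\sqrt s\,(\|\Delta\|_2+\lambda\sqrt s)+o(1)(\|\Delta\|_2+\lambda\sqrt s)^2 .$$
We conclude that $\|\Delta\|_*\le C\lambda\sqrt s$.

*Debiasing.* We have
$$Z_{j,B}-\bar\beta_{B,j}=\nu\sqrt{\hat v_j}\,\xi_{j,B}+(e_j-\hat\Sigma^{(2)}M_j)^T\Delta ,$$
where the first term is $M_j^TX^{(2)T}\bar\varepsilon_B^{(2)}/n_2$. Given $X$ and for fixed $j$, the $\xi_{j,B}$ of disjoint bins are i.i.d. $N(0,1)$.

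For a fixed design the second term is at most $\mu\|\Delta\|_1\le C\rho\lambda$ in absolute value. For a random design it is at most
$$\|e_j-\Sigma M_j\|_2\|\Delta\|_2+|M_j^T(\hat\Sigma^{(2)}-\Sigma)\Delta|\le C\mu\|\Delta\|_2\le C\kappa\rho\lambda .$$
Here we used Bernstein's inequality conditionally on the first part of the sample, with a union bound over at most $pN^2$ pairs $(j,B)$. In both cases the bound is at most $\nu\sqrt{\Lambda_m}/\kappa^2$. On $\mathcal G$ we therefore have
$$\|Z_{j,W}-P_W\beta_j\|_2\le\sqrt{\hat v_j}\,\|\xi_{j,W}\|_2+\sqrt{\Lambda_m}/\kappa .$$
By Gaussian concentration, $\|\xi_{j,W}\|_2$ exceeds $\kappa+\sqrt{2\log x}+\sqrt{\Lambda_m}/\kappa$ with conditional probability at most $x^{-1}e^{-\Lambda_m/(2\kappa^2)}\le x^{-1}e^{-\sqrt{\Lambda_m}}$. Since $\kappa\le\sqrt{\Lambda_m}/\kappa=o(\tau)$, this proves (A.5). □

The last two lemmas serve the lower bounds.

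**Lemma A.5.** *Fix $\eta'>0$ and put $u_j=\Omega e_j/\Omega_{jj}$. For each $i\le p$ there is a set $G$ with $|G|\asymp i$ such that the vectors $u_j$, $j\in G$, have disjoint supports and satisfy $\Omega_{jj}\ge v_i$ and $\|u_j\|_\infty\le1+\eta'$.*

*Proof.* Start from each of the $i$ indices with the largest $\Omega_{jj}$. Whenever $|\Omega_{j'j}|>(1+\eta')\Omega_{jj}$ for some $j'$, move from $j$ to $j'$. Positive definiteness gives $\Omega_{j'j'}\ge\Omega_{j'j}^2/\Omega_{jj}>(1+\eta')^2\Omega_{jj}$. By (C3), the walk stops after at most $q$ steps, with $q$ depending only on $C_0$ and $\eta'$.

Every end-point satisfies the two inequalities and is reached from at most $d^q$ starting points. The support of a column of $\Omega$ meets at most $d^2$ column supports. A greedy choice leaves between $i/d^{q+2}$ and $i$ end-points with disjoint supports. □

**Lemma A.6.** *Let $x_1,\dots,x_Q$ be Euclidean vectors with*
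$$\max_{i,i'}\big|\langle x_i,x_{i'}\rangle-z^21_{\{i=i'\}}\big|=o(z^2),\qquad z\to\infty,\qquad\log Q=O(z^2). \tag{A.6}$$
*Let $\xi$ be standard Gaussian and fix $\eta'\in(0,1)$.*

*(i) Suppose that $z\le(1-\eta')\sqrt{2\log Q}$ and that we observe $\sum_i\vartheta_ix_i+\xi$ with $\vartheta$ uniform on $\{-1,1\}^Q$. Every rule recovers $\vartheta$ with probability $o(1)$.*

*(ii) Divide the indices into $S$ slots of equal size, and each slot into classes of $R$ indices whose vectors are exactly orthogonal. Let $\Theta_q$ consist of the sets of $q$ indices with at most one index in each slot. We observe $\sum_{i\in\vartheta}x_i+\xi$. For a given rule, let $\varpi_q$ be the probability of recovering the set of classes met by $\vartheta$, averaged over $\vartheta\in\Theta_q$. If $q=\lceil S/2\rceil$ and $z\le(1-\eta')(\sqrt{2\log Q}+\sqrt{2\log S})$, then*
$$\varpi_q\le2(1-\varpi_{q-1})+o(1).$$
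*If moreover $R=1$, then $\varpi_q=o(1)$.*

*Proof.* By Slepian's inequality, uniformly over non-empty index sets $U$ and fixed choices of signs,
$$\max_{i\in U}\pm\langle\xi,x_i\rangle\ge z\sqrt{2\log|U|}-o_P(z^2). \tag{A.7}$$

(i) The best rule is maximum likelihood. Reversing the $i$th sign of the true $\vartheta$ changes the log-likelihood by $-2\vartheta_i\langle\xi,x_i\rangle-2\|x_i\|_2^2$. By (A.7), this is positive for some $i$ with probability tending to one.

(ii) Let $E_\vartheta$ be the event that the rule returns the classes met by $\vartheta$. Put
$$\bar{\mathcal L}=\exp\big(z^2/2-z\sqrt{2\log S}+\eta'z^2/4\big).$$
Since $S\le Q$,
$$\log\frac{S\bar{\mathcal L}}Q=\tfrac12\big(z-\sqrt{2\log S}-\sqrt{2\log Q}\big)\big(z-\sqrt{2\log S}+\sqrt{2\log Q}\big)+\frac{\eta'z^2}4\le-\frac{\eta'z^2}4. \tag{A.8}$$

For $\vartheta=\vartheta'\cup\{i\}$ let $\mathcal L_i=d\mathbb P_\vartheta/d\mathbb P_{\vartheta'}$. Under $\mathbb P_\vartheta$ it equals $\exp(\langle\xi,x_i\rangle+\|x_i\|_2^2/2)$. By (A.7), with probability tending to one some $i\in\vartheta$ has $\mathcal L_i\le\bar{\mathcal L}$. A union bound and a change of measure give
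$$\varpi_q\le o(1)+\frac1{|\Theta_q|}\sum_{\vartheta'\in\Theta_{q-1}}\mathbb E_{\vartheta'}\sum_i\mathcal L_i1_{\{\mathcal L_i\le\bar{\mathcal L}\}}1_{E_{\vartheta'\cup\{i\}}},$$
where $i$ runs over the slots not met by $\vartheta'$.

For each class $\mathcal C$ in these slots put $V_{\mathcal C}=\sum_{i\in\mathcal C}\mathcal L_i1_{\{\mathcal L_i\le\bar{\mathcal L}\}}$. The event $E_{\vartheta'\cup\{i\}}$ depends on $i$ only through its class. Different classes give disjoint events, all disjoint from $E_{\vartheta'}$. The inner sum is therefore at most $1_{E_{\vartheta'}^c}\max_{\mathcal C}V_{\mathcal C}$. Also
$$\frac{|\Theta_{q-1}|}{|\Theta_q|}=\frac q{S-q+1}\cdot\frac SQ\le\frac SQ\le\frac1R .$$
If $R=1$, then $V_{\mathcal C}\le\bar{\mathcal L}$, and (A.8) gives $\varpi_q=o(1)$.

In general, the $\mathcal L_i$ of one class are independent with mean one under $\mathbb P_{\vartheta'}$. From $e^x\le1+2x$ on $[0,1]$ we get $\mathbb E_{\vartheta'}\exp\{(V_{\mathcal C}-2R)/\bar{\mathcal L}\}\le1$. Jensen's inequality then gives $\mathbb E_{\vartheta'}\max_{\mathcal C}(V_{\mathcal C}-2R)_+\le\bar{\mathcal L}\log(1+Q)$. Hence
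$$\varpi_q\le o(1)+2(1-\varpi_{q-1})+\frac{S\bar{\mathcal L}}Q\log(1+Q),$$
and the last term tends to zero by (A.8). □

**Proof of Proposition 2.1**

This is Theorem 2.1 with $\Sigma=I_p$, $d=1$ and $\mu=1/(sn)$. For the last assertion, note that $u_j=e_j$ in the proof of part (b) below. At the single time-point, every coefficient constructed there is either zero or at least $(1-\eta)a^*$. □

**Proof of Theorem 2.1**

*Part (a).* There are at most $ND/m+2\le C\kappa T$ different windows. Their length is $O(h\log\kappa)=o(1)$, so they lie inside the observation interval. Lemma A.3 gives $\|\bar\beta_{B,J_B^c}\|_1\le Cs(m/N)^\alpha$. Since
$$Lh^\alpha=\sigma\sqrt{\Lambda/(nNh)}\le\nu\sqrt\Lambda,$$
condition (A.3) holds, and Lemma A.4 applies with $\Lambda_m=\Lambda$.

Let $J_W=\bigcup_{B\subset W}J_B$, so that $|J_W|\le Cs\kappa^2$. Apply (A.5) with $x=\pi_jT$ for all $j$, and with $x=(\pi_j\wedge s)T$ for $j\in J_W$. The probabilities sum to at most
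$$C\kappa\Big(2\sum_{j\le p}\frac1{\pi_j}+C\kappa^2\Big)e^{-\sqrt\Lambda}\le C\kappa(\Lambda+\kappa^2)e^{-\sqrt\Lambda}\to0 .$$
We work on $\mathcal G$, outside all these exceptional events.

We first prove coverage. If $j\in J_W$, then $f=\beta_j$ is admissible in the definition of $I_j''(t)$. If $j\notin J_W$, then $|\beta_j|\le Ch^\alpha\kappa^{-\alpha}\le Lh^\alpha/\log\kappa$ on $W$, and
$$\|P_W\beta_j\|_2^2\le C(2k+1)\,nm\,h^{2\alpha}\kappa^{-2\alpha}\le C\Lambda\kappa^{-2\alpha}\log\kappa\le\tau^2/4 .$$
Hence $\|Z_{j,W}\|_2\le\theta_j(\pi_jT)$ and $\beta_j(t)\in I_j'(t)$.

We now bound the length. The set $I_j'(t)$ has length $o(a^*)$. If it is non-empty and $f$ is admissible for $I_j''(t)$, then by (A.4)
$$\|P_Wf\|_2\le\theta_j(\pi_jT)+\theta_j((\pi_j\wedge s)T)\le(1+o(1))\zeta(T).$$
Lemma A.2 gives $|f(t)|\le(1+o(1))a^*$.

Next define $z^*$ by $2\omega(z^*)=a^*$. Then $z^*\ge\zeta'$ and $z^*\asymp\sqrt\Lambda$. If $f$ and $g$ are both admissible for $I_j''(t)$, then $(f-g)/2\in\mathcal H_W$ and
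$$\|P_W(f-g)/2\|_2\le\theta_j((\pi_j\wedge s)T)\le\zeta'+o(\sqrt\Lambda)\le(1+o(1))z^* .$$
Lemma A.2 gives $|f(t)-g(t)|\le(1+o(1))a^*$. Thus $I_j(t)$ has length at most $(1+o(1))a^*$.

Finally, an interval containing $\beta_j(t)$ contains $0$ if $\beta_j(t)=0$, and excludes $0$ if it is shorter than $|\beta_j(t)|$. This gives the selection statement.

*Part (b).* By Lemma A.1 and a dilation, we can choose $\eta'\in(0,1/2)$ and a compactly supported $\psi\in H(\alpha,1/(1+\eta'))$ with
$$\psi(0)=1,\qquad(1-2\eta')\gamma/\|\psi\|_{L_2}\ge1-\eta .$$
Given $i\le p$ and $z\asymp\sqrt\Lambda$, take $G$ from Lemma A.5. For $j\in G$ define
$$a_j=\omega\big(z\sqrt{\Omega_{jj}}\,\gamma/\|\psi\|_{L_2}\big),\qquad\psi_j(x)=a_j\psi\big((L/a_j)^{1/\alpha}x\big).$$
Then $\psi_j\in H(\alpha,L/(1+\eta'))$, and (A.1) gives $\|\psi_j\|_{L_2}^2=\sigma^2z^2\Omega_{jj}/(nN)$.

Choose $\mathcal T_0\subset\mathcal T$ with mutual distances at least $C_1h$ and $|\mathcal T_0|\asymp1+D/h$. Then $\log|\mathcal T_0|=\log T+o(\Lambda)$. The support of $\psi_j$ has diameter $O(h)$, and $\|\psi_j^{(\ell)}\|_\infty=O(h^{\alpha-\ell})$. For a large constant $C_1$, every sum of the translates $\psi_j(\cdot-t)$, $t\in\mathcal T_0$, with coefficients in $\{0,\pm1\}$ therefore stays in $H(\alpha,L/(1+\eta'))$. After multiplication by $u_j$, all its coordinates lie in $H(\alpha,L)$.

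Put $x_{j,t}=\sigma^{-1}\big(Xu_j\psi_j(t_r-t)\big)_{r\le N}\in\mathbb R^{nN}$. Vectors with different $t$ are exactly orthogonal. For $j,j'\in G$, disjointness of the supports gives $u_j^T\Sigma u_{j'}=1_{\{j=j'\}}/\Omega_{jj}$. Moreover $\|u_j\|_1\le C$, the entries of $\hat\Sigma-\Sigma$ are $o(1)$, and $Nh\to\infty$. A Riemann sum approximation shows that the $x_{j,t}$ satisfy (A.6). For a random design this holds with probability tending to one. We then apply Lemma A.6 conditionally on $X$ and integrate, which is possible because the curves below do not depend on $X$.

Let $g=\min(|G|,\lfloor s/d\rfloor)\asymp i\wedge s$. By passing to subsequences, we may assume that the same term of (2.5) is the larger one for all $n$.

*Suppose $a^*=\omega(\zeta(T))$.* Let $i$ attain the maximum in $\zeta(T)$, and take $z=(1-2\eta')\zeta(T)/\sqrt{v_i}$. Then $a_j\ge\omega((1-\eta)\zeta(T))\ge(1-\eta)a^*$. Discard at most half of $G$ and divide the rest into $g$ groups of equal size. The indices in Lemma A.6(ii) are the pairs $(j,t)$. A slot is a group combined with one $t\in\mathcal T_0$, and $R=1$. Then
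$$\log Q=\log(iT)+o(\Lambda),\qquad\log S=\log((i\wedge s)T)+o(\Lambda),$$
so the condition on $z$ holds. The curves
$$\beta=\sum_{(j,t)\in\vartheta}u_j\psi_j(\cdot-t) \tag{A.9}$$
have at most $gd\le s$ active variables at any time and belong to $\mathcal B$. For every index $(j,t)$ they satisfy $\beta_j(t)=a_j1_{\{(j,t)\in\vartheta\}}$. On $\mathcal S((1-\eta)a^*)$ the selector thus recovers $\vartheta$. By Lemma A.6(ii), the average probability of this event tends to zero.

*Suppose $a^*=2\omega(\zeta')$.* Then $\zeta'\asymp\sqrt\Lambda$. Let $i\le s$ attain the maximum in $\zeta'$, and take $z=(1-2\eta')\zeta'/\sqrt{v_i}$. Then $2a_j\ge(1-\eta)a^*$. Keep $g$ elements of $G$ and put
$$\beta=\sum_ju_j\Big\{a_j+\sum_{t\in\mathcal T_0}\vartheta_{j,t}\psi_j(\cdot-t)\Big\},\qquad\vartheta_{j,t}\in\{-1,1\}.$$
These curves belong to $\mathcal B$, and $\beta_j(t)=a_j(1+\vartheta_{j,t})\in\{0,2a_j\}$. On $\mathcal S((1-\eta)a^*)$ the selector again recovers $\vartheta$. The constant part of $\beta$ is known and can be subtracted from the data. Since $\log Q=\log(iT)+o(\Lambda)$, Lemma A.6(i) completes the proof of (b).

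*Part (c).* By (a), with probability tending to one $\hat{\mathcal A}(t)=\mathcal A$ and
$$\hat\beta_{\mathcal A}(t)-\beta_{\mathcal A}(t)=\frac1n(\hat\Sigma_{\mathcal{AA}})^{-1}X_{\mathcal A}^T\Big\{\sum_rw_r\varepsilon(t_r)+X\Delta\Big\},\qquad\Delta=\sum_rw_r\beta(t_r)-\beta(t).$$
By (A.4), $\hat\Sigma_{\mathcal{AA}}-\Sigma_{\mathcal{AA}}\to0$ in operator norm. Given $X$, the error term is Gaussian with covariance $\sigma^2\sum_rw_r^2(\hat\Sigma_{\mathcal{AA}})^{-1}$, and so has the stated limit.

Taylor's formula and (C5) give $\|\Delta\|_\infty\le Cb^\alpha$. Let $J$ be the set of Lemma A.3 for the grid points in $[t-b,t+b]$. Then $\|\Delta_J\|_1\le Csb^\alpha$. At each of these grid points we also have $\|\beta_{J^c}(t_r)\|_1\le Csb^\alpha$, so $\|\Delta_{J^c}\|_1\le Csb^\alpha$. Hence $\|\Delta\|_*\le C\sqrt s\,b^\alpha$. By (A.4), the bias term has Euclidean norm at most
$$C\|X\Delta\|_2/\sqrt n\le C\sqrt s\,b^\alpha=o\big((nNb)^{-1/2}\big). \qquad\square$$

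**Proof of Corollary 2.1**

Take $\Sigma=\hat\Sigma$, $d=s=p$ and $\mu=1/n$. The proof of Theorem 2.1(a) uses the definition of $T$ only through $T\ge1+D/h_0$. If $T\to\infty$ slowly enough, then (C2) and the signal condition of part (c) hold.

There is one window, with at most $\kappa^2$ bins. Gaussian errors were used in (a) only to bound the Lasso noise and $\|\xi_{j,W}\|_2$. By Chebyshev's inequality,
$$\mathbb P\Big(\max_B\|X^T\bar\varepsilon_B/n\|_\infty>\lambda/2\Big)\le\frac{Cp}\Lambda,\qquad\mathbb P\Big(\max_j\|\xi_{j,W}\|_2>\sqrt\Lambda/\kappa\Big)\le\frac{p\kappa^4}\Lambda .$$
Both bounds tend to zero, so (a) remains valid. In (c), the standardized error term is a linear form in i.i.d. variables whose largest weight is $O((Nb)^{-1/2})$. Lindeberg's theorem gives the same normal limit. □

**Proof of Theorem 3.1**

Write $T'=1+D/\delta\le T$.

*Part (a).* Every bin used in (3.1) lies in an interval $[t-\delta,t+\delta]$. Thus $\bar\beta_B$ is $s$-sparse and (A.3) holds. At most $ND/m+2\kappa+2$ bins of size $m$ are used, there are $O(\log N)$ sizes, and $\Lambda_m\ge\log\log N$. Hence Lemma A.4 applies.

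If $j\notin\mathcal A_\delta(t)$, then $P_W\beta_j=0$ for every window used at $t$. By (A.5), the probability that $\mathcal G$ holds and some such $j$ is selected is at most
$$\sum_m\kappa\Big(2+\frac{ND}m\Big)\frac{1+\log p}{T_m}e^{-\sqrt{\Lambda_m}}\le C\max_m\kappa(1+\Lambda_m)e^{-\sqrt{\Lambda_m}}\to0 .$$

To find the large coefficients, put $\kappa'=\min(\kappa,Nh,\delta/h)^{1/2}\to\infty$. Let $m$ be the power of two in $[Nh/\kappa',2Nh/\kappa')$, and let $k=\lfloor\kappa'^2\rfloor$. These values satisfy the conditions of Lemma A.2, and the windows have length $o(\delta)$. Also $T_m\le\kappa T\log N$, so $\log T_m\le\log T+o(\Lambda)$.

Divide $\mathcal T$ into at most $2T'$ pieces of diameter at most $\delta/2$. In each piece, at most $s$ variables reach the level $(1+\eta)a_\delta$. For each of them fix one point $u$ of the piece where it does so, and put $W=W_{m,k}(u)$. Apply (A.5) to these pairs $(j,W)$ with $x=(\pi_j\wedge s)T'$. The probabilities sum to at most $2(2+\log s)e^{-\sqrt{\Lambda_m}}\to0$.

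Outside these events, a failure of (3.1) for such a pair would imply
$$\|P_W\beta_j\|_2\le\theta_{j,m}(\pi_jT_m)+\theta_{j,m}((\pi_j\wedge s)T')\le(1+o(1))\zeta(T').$$
Lemma A.2 would then give $|\beta_j(u)|\le(1+o(1))a_\delta$, a contradiction. So (3.1) holds. Since $W\subset[t-\delta,t+\delta]$ for every $t$ in the piece, $j$ is selected throughout the piece.

*Part (b).* We modify the first construction in the proof of Theorem 2.1(b). Let $i$ attain the maximum in $\zeta(T')$ and take $z=(1-2\eta')\zeta(T')/\sqrt{v_i}$, so that $a_j\ge(1-\eta)a_\delta$.

Choose $\mathcal T_0$ as a union of $\asymp T'$ clusters of equal size, at mutual distance at least $3\delta$. Each cluster has $\asymp1+(D\wedge\delta)/h$ points with spacing at least $C_1h$. Then $|\mathcal T_0|\asymp1+D/h$ as before. A slot is now a group combined with a cluster, and a class is one variable combined with a cluster. The vectors in a class are exactly orthogonal, and
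$$\log Q=\log(iT)+o(\Lambda),\qquad\log S=\log((i\wedge s)T')+o(\Lambda).$$

Since $h=o(\delta)$, an interval of length $2\delta$ meets the bumps of at most one cluster. The curves (A.9) therefore belong to $\mathcal B_\delta$. On $\mathcal S_\delta((1-\eta)a_\delta)$, a class is met by $\vartheta$ if and only if its variable is selected at some point of its cluster.

Let $\varpi$ be the infimum in the statement. Then $\varpi\le\min(\varpi_q,\varpi_{q-1})$, and Lemma A.6(ii) gives $\varpi\le2(1-\varpi)+o(1)$. Thus $\varpi\le2/3+o(1)$.

If $\mathcal T=\{t\}$, then $R=1$ and $\varpi\to0$. In this case every coordinate of (A.9) that vanishes at $t$ vanishes identically, so $\mathcal A_\delta(t)=\mathcal A(t)$. □
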